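# Optimal Depth Bounds for Parallel Closed Conditional Term Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Wirth, a left-linear normal conditional term rewriting system, terminating or not, is confluent if its non-overlays are parallel closed and its overlays pass one joinability test for each pair $i\le j$ of reduction depths. We determine how far the depth bounds in this criterion can be relaxed. With the requirement on non-overlays kept, a family of these tests guarantees confluence if and only if it contains all tests with $j-i\le 1$. Among all ways of raising the bounds while keeping the form of the closing diagrams, there is a greatest sound one, up to redundant entries. It implies level confluence, and it covers systems that are not shallow confluent. One more level is too much: we give a non-confluent linear normal system whose critical peaks are all overlays, each closed at its own level by at most one step on either side. We also give a terminating, linear, normal, level anti-closed system that is not confluent, an example that Wirth had sought.

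## 1 Introduction and Overview

The theorems of Huet (1980) and Toyama (1988) infer confluence of a left-linear rule system from the way its critical pairs close, without assuming termination. For conditional rules one must also control the *depth* of a step, that is, the nesting of the conditions evaluated to justify it. Bergstra & Klop (1986) treated left-linear normal systems without critical pairs, and Wirth (1995) found a common generalization of these results.

For positive conditions, Wirth's Theorem 15.1(I) says the following. A left-linear normal system is shallow confluent if its non-overlays are parallel closed and, for all $i\le j$, each overlay $t_0\leftarrow_i\circ\to_j t_1$ satisfies
$$t_0\rightrightarrows_j\circ\to^*_{j-1}\circ\leftarrow^*_i t_1 .\tag*{$T(i,j)$}$$
Here $\to_n$ is reduction of depth at most $n$, and $\rightrightarrows_n$ is its parallel version. We answer three questions about this theorem and its companion for linear systems.

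1. *Which of the tests $T(i,j)$ are needed for confluence?* Exactly those for equal and adjacent depths (Theorem 6.3). None of these can be omitted, even if all other tests are kept.

2. *How far can the depth bounds be raised?* The last reduction in $T(i,j)$ may have depth $\max\{i,j-1\}$. A non-overlay with outer depth $j$ may additionally use $\leftarrow^*_{j-1}$. Apart from redundant entries, any further increase, for even one pair of depths, is unsound (Theorems 6.1 and 6.4).

3. *Does level anti-closedness imply confluence of terminating, linear, normal systems?* In his Example 12.1, Wirth reports an unsuccessful search for a counterexample. Example 5.2 is one.

**Example 1.1** Consider the rules
$$\mathsf{or}(X,\mathsf{true})\to\mathsf{true},\qquad \mathsf{or}(X,Y)\to X\Leftarrow X=\mathsf{true}.$$
Their overlays are the pairs $(\mathsf{true},s)$ with $s\to^+\mathsf{true}$, and the mirror images of these. The first step has depth $1$. If the second has depth $j$, then its condition gives $s\to^*_{j-1}\mathsf{true}$. The test $T(1,j)$ does not allow us to use this reduction, but the relaxed test does.

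The difficulty lies in the variable overlaps. Wirth's proof uses shallow confluence to show that a condition stays fulfilled *at the same depth* when its substitution is reduced. Under the relaxed tests this is false. We show that the condition can be *restored* by reducing the substitution further with shallower steps. Different occurrences of a variable may need different repairs. These can be reconciled because each round of repairs is shallower than the one before (Lemma 6.6).

The closest earlier work is Wirth (1995) and its journal development, Wirth (2009). The level confluence criteria in Wirth (1995) exclude general variables from conditions, and ours does not. Suzuki et al. (1995) and Sternagel & Sternagel (2016) admit oriented conditions with extra variables, but only trivial or infeasible critical pairs. Lucas (2025) extends Toyama's theorem in another way, by imposing closure requirements on variable overlaps as well. The criteria of Dershowitz et al. (1988) for systems with critical pairs, and that of Gramlich & Wirth (1996), need termination.

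Admitting conversions with smaller labels is an idea from decreasing diagrams (van Oostrom, 1994, 2008). That technique would need decreasing diagrams for the variable overlaps too, and these are the problem here. The induction on overlapping positions in Lemma A.3 is Huet's.

Our positive result concerns positive conditions only. We do not extend it to the two-layered positive/negative framework of Wirth's Theorem 13.6. Optimality refers to the depth bounds, with the form of the closing diagrams fixed. The results relate to known theorems as follows.

**Parallel Closed + Left-Linear + Normal:** As a criterion for confluence, Theorem 15.1(I) of Wirth (1995) is generalized by Theorem 6.1 and Remark A.5.

**Level Joinable + Overlays Only:** Example 4.2 shows that the variable restriction in his Theorem 13.9 cannot be dropped even when there are no non-overlays and all conditions are linear.

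**Strongly Joinable + Linear + Normal:** Example 5.2 shows that equal and adjacent depths do not suffice in his Theorem 15.1(IIa).

The longer proofs are in Appendix A.

## 2 Conditional Rule Systems

We write $t/p$ for the subterm of $t$ at position $p$, $t[p\leftarrow s]$ for replacement, and $\varepsilon$ for the root position. A *rule* has the form $l\to r\Leftarrow C$, where $l$ is not a variable and $C$ is a finite list of equations. Extra variables are allowed. A rule system is *left-linear* if all left-hand sides are linear, and *linear* if all right-hand sides are linear too.

**Definition 2.1 (Reduction, Depth)** Put $\to_0\,:=\emptyset$. We have $s\to_{n+1}s[p\leftarrow r\sigma]$ if $s/p=l\sigma$ for a rule $l\to r\Leftarrow C$ and $C\sigma$ is *fulfilled* w.r.t. $\to_n$. This means that the two sides of each equation of $C\sigma$ are joinable by $\to_n$. The least such number $n+1$ is the *depth* of the rule instance.

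These relations increase with $n$, and $\to$ is their union. "Irreducible" always refers to $\to$. We write $s\rightrightarrows_n t$ *at* $P$ if $P$ is a possibly empty set of parallel positions and $t$ results from applying a rule instance of depth at most $n$ at each of them. We write $\approx_n$ for the equivalence generated by $\to_n$, so $\approx_0$ is equality. All these relations extend componentwise to tuples and substitutions.

A system is *normal* if the right side $v$ of each condition $c=v$ is an irreducible ground term. Then $c\sigma=v$ is fulfilled w.r.t. $\to_k$ iff $c\sigma\to_k^*v$.

The relations $\to_i$ and $\to_j$ *commute* if $u\leftarrow_i^*s\to_j^*t$ implies $u\to_j^*\circ\leftarrow_i^*t$. A system is *shallow confluent* if this holds for all $i,j$, and *level confluent* if it holds for $i=j$. Level confluence implies confluence.

We use Huet's (1980) strong confluence lemma: a relation $\Rightarrow$ is confluent if $u\Leftarrow s\Rightarrow t$ always implies $u\Rightarrow\circ\Leftarrow^*t$.

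**Prescribing depths.** In examples, $l\to r\ [n]$ abbreviates $l\to r\Leftarrow \mathsf z_n=\mathsf z_1$. Here the $\mathsf z_i$ are new constants, and we tacitly add the finitely many rules $\mathsf z_{i+1}\to\mathsf z_1\Leftarrow\mathsf z_i=\mathsf z_1$ that are needed. By induction on $i$, the equation $\mathsf z_i=\mathsf z_1$ is fulfilled w.r.t. $\to_k$ iff $k\ge i-1$. So $l\to r\ [n]$ has depth exactly $n$. The added rules cause no critical peaks.

## 3 Critical Peaks and Forms of Joinability

We work directly with the non-trivial feasible instances of conditional critical pairs.

**Definition 3.1 (Critical Peak)** Let $l_0\sigma_0\to r_0\sigma_0$ and $l_1\sigma_1\to r_1\sigma_1$ be rule instances of depths $m$ and $n$. Assume $l_1\sigma_1/p=l_0\sigma_0$ for a non-variable position $p$ of $l_1$. Put
$$t_0:=l_1\sigma_1[p\leftarrow r_0\sigma_0],\qquad t_1:=r_1\sigma_1 .$$
If $t_0\ne t_1$, then $(t_0,t_1)$ is a *critical peak* with depths $(m,n)$. It is an *overlay*, of *type* $(\mathrm O,m,n)$, if $p=\varepsilon$. Otherwise it is a *non-overlay*, of type $(\mathrm N,m,n)$.

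Each overlay $(t_0,t_1)$ has a *mirror image* $(t_1,t_0)$ of type $(\mathrm O,n,m)$.

**Definition 3.2 (Scheme)** A critical peak is *closed by* $(\alpha,\beta,\gamma)\in\mathbb N^3$ if
$$t_0\rightrightarrows_\alpha\circ\to^*_\beta\circ\leftarrow^*_\gamma t_1 .$$
A *scheme* assigns a triple to each type. A system *satisfies* the scheme if each critical peak is closed by the triple of its type. A scheme is *sound* if every left-linear normal system satisfying it is confluent.

Triples and schemes are ordered componentwise, so a larger scheme is a weaker requirement. With $M:=\max\{m,n\}$, we define two schemes:

| type | $W$ | $W^+$ |
|---|---|---|
| $(\mathrm N,m,n)$ | $(n,\ n-1,\ 0)$ | $(n,\ n-1,\ n-1)$ |
| $(\mathrm O,m,n)$ | $(M,\ M-1,\ m)$ | $(M,\ M-1,\ \max\{m,n-1\})$ |

**Definition 3.3 (Tests)** A system *passes* $T_{\mathrm N}$ if its non-overlays are closed as $W$ requires. For $1\le i\le j$, it *passes* $T(i,j)$ if each overlay with depths $m\le i$ and $n\le j$ is closed by $(j,j-1,i)$.

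The strongest test applying to an overlay with depths $(m,n)$ is $T(m,M)$. So a system satisfies $W$ iff it passes $T_{\mathrm N}$ and all $T(i,j)$. This is the requirement of Wirth's Theorem 15.1(I). His tests may also assume shallow confluence at smaller depths. That helps in checking them but does not enlarge the class of systems, since the assumptions are true whenever his theorem applies.

## 4 Counterexamples for Overlays

All systems in this section are finite, linear and normal, and have no non-overlays. By Theorem 4 of Dershowitz et al. (1988), such a system is confluent if it terminates and its overlays are joinable at any depth. Without termination, the depths are decisive.

The first two examples are forms of the liar paradox. Both contain the rules
$$\neg\,\mathsf{false}\to\mathsf{true},\qquad \neg X\to\mathsf{false}\Leftarrow X=\mathsf{true}.\tag{$*$}$$
In both, $\mathsf{true}$ and $\mathsf{false}$ are irreducible, so these two rules have no critical peak.

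**Example 4.1** Let $m\le n$, and add to $(*)$ the rules
$$\mathsf a\to\neg\mathsf a\ [m],\qquad \mathsf a\to\mathsf{false}\ [n].$$

> Passes all $T(i,j)$ with $j>n$. *Not confluent.*

We have $\mathsf a\to_m\neg\mathsf a\to_n\neg\,\mathsf{false}\to_1\mathsf{true}$. So $\mathsf a$ has two normal forms. It also follows that
$$\neg\mathsf a\to_{n+1}\mathsf{false}\qquad\text{and}\qquad\neg\mathsf a\to_n^*\neg\,\mathsf{true}\to_1\mathsf{false}.$$
There are two critical peaks. The peak $(\neg\mathsf a,\mathsf{false})$, of type $(\mathrm O,m,n)$, is closed by $(n+1,0,0)$. Its mirror image is closed by $(0,0,n)$.

**Example 4.2** Let $m<n$, and add to $(*)$ the rules
$$\mathsf a\to\neg\mathsf b\ [m],\qquad \mathsf b\to\mathsf{false}\ [m],\qquad \mathsf a\to\neg\mathsf a\ [n],\qquad \mathsf b\to\neg\mathsf a\ [n].$$

> Every overlay is closed by at most one step of $\to_n$ on each side.
> Passes all $T(i,j)$, except possibly those with $m\le i<j=n$. *Not confluent.*

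We have $\mathsf a\to_m\neg\mathsf b\to_m\neg\,\mathsf{false}\to_1\mathsf{true}$. Hence
$$\neg\mathsf a\to_{m+1}\mathsf{false}\qquad\text{and}\qquad\neg\mathsf a\to_m^*\neg\,\mathsf{true}\to_1\mathsf{false}.$$
Since $\mathsf a\to_n\neg\mathsf a$, the term $\mathsf a$ has two normal forms. Moreover,
$$\mathsf b\to_n\neg\mathsf a\to_n\neg\neg\mathsf a\to_n\neg\,\mathsf{false}\to_1\mathsf{true},$$
so $\neg\mathsf b\to_{n+1}\mathsf{false}$. The critical peaks are the following.

| peak | depths | closing reductions | closed by |
|---|---|---|---|
| $(\mathsf{false},\neg\mathsf a)$ | $(m,n)$ | $\mathsf{false}\leftarrow_m^*\neg\mathsf a$ | $(0,0,m)$ |
| $(\neg\mathsf a,\mathsf{false})$ | $(n,m)$ | $\neg\mathsf a\to_n\mathsf{false}$ | $(n,0,0)$ |
| $(\neg\mathsf a,\neg\mathsf b)$ | $(n,m)$ | $\neg\mathsf a\to_n\neg\neg\mathsf a\leftarrow_n\neg\mathsf b$ | $(n,0,n)$ |
| $(\neg\mathsf b,\neg\mathsf a)$ | $(m,n)$ | $\neg\mathsf b\to_n\neg\neg\mathsf a\leftarrow_n\neg\mathsf a$ | $(n,0,n)$ |
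| the same peak | | $\neg\mathsf b\to_{n+1}\mathsf{false}\leftarrow_m^*\neg\mathsf a$ | $(n+1,0,m)$ |

The first three peaks are closed as $W$ requires. The fourth passes $T(i,j)$ if $i\ge n$, by its first closing. It passes $T(i,j)$ if $i\ge m$ and $j>n$, by its second. It misses $W^+$ by one level in one step.

The remaining two systems are variants of the classical example of local confluence without confluence.

**Example 4.3** In both parts, $\mathsf a$ has the normal forms $\mathsf c$ and $\mathsf d$.

(a) For $m\le n$ take
$$\mathsf a\to\mathsf b\ [m],\quad\mathsf b\to\mathsf a\ [m],\quad\mathsf a\to\mathsf c\ [n],\quad\mathsf b\to\mathsf d\ [n].$$
The peaks $(\mathsf b,\mathsf c)$ and $(\mathsf a,\mathsf d)$, of type $(\mathrm O,m,n)$, are closed by $(0,n,0)$. Their mirror images are closed by $(0,0,n)$.

(b) Take
$$\mathsf a\to\mathsf b\ [n],\quad \mathsf a\to\mathsf e\ [n],\quad \mathsf b\to\mathsf c\ [n],\quad \mathsf e\to\mathsf d\ [n],\quad \mathsf b\to\mathsf a\ [n+1],\quad \mathsf e\to\mathsf a\ [n+1].$$
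The peaks $(\mathsf b,\mathsf e)$ and $(\mathsf e,\mathsf b)$, of type $(\mathrm O,n,n)$, are closed by $(0,0,n+1)$. The peaks $(\mathsf c,\mathsf a)$ and $(\mathsf d,\mathsf a)$, of type $(\mathrm O,n,n+1)$, are closed by $(0,0,n)$. Their mirror images are closed by $(0,n,0)$.

## 5 Counterexamples for Non-Overlays

For the bounds on non-overlays, known examples suffice once their depths are prescribed. Part (a) below is Wirth's Example 12.2. Part (c) is Lévy's example, as given in Huet (1980), and part (b) is a fragment of it.

**Example 5.1** Let $m,n\ge1$. All three systems are left-linear and normal, and contain $\mathsf a\to\mathsf c\ [m]$. All their critical peaks have type $(\mathrm N,m,n)$ and are symmetric to the one treated.

(a) Add
$$\mathsf a+\mathsf a\to\mathsf d\ [n],\qquad \mathsf c+X\to\mathsf d\Leftarrow X+X=\mathsf d,\qquad X+\mathsf c\to\mathsf d\Leftarrow X+X=\mathsf d.$$
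The peak $(\mathsf c+\mathsf a,\mathsf d)$ is closed by $(n+1,0,0)$. By induction on the depth, $\mathsf c+\mathsf c$ is irreducible. So $\mathsf a+\mathsf a$ has two normal forms.

(b) Add $\mathsf a+\mathsf a\to\mathsf d\ [n]$, $\ \mathsf c+X\to X+X$ and $X+\mathsf c\to X+X$. The peak $(\mathsf c+\mathsf a,\mathsf d)$ is closed by $(0,n,0)$. The reducts $\mathsf c+\mathsf c$ and $\mathsf d$ of $\mathsf a+\mathsf a$ are not joinable.

(c) Add $\mathsf b\to\mathsf d\ [m]$, $\ \mathsf a+\mathsf a\to\mathsf b-\mathsf b\ [n]$, $\ \mathsf b-\mathsf b\to\mathsf a+\mathsf a\ [n]$, and
$$\mathsf c+X\to X+X,\quad X+\mathsf c\to X+X,\quad \mathsf d-X\to X-X,\quad X-\mathsf d\to X-X.$$
The peak $(\mathsf c+\mathsf a,\mathsf b-\mathsf b)$ is closed by $(1,0,n)$. The reducts $\mathsf c+\mathsf c$ and $\mathsf d-\mathsf d$ of $\mathsf a+\mathsf a$ are not joinable.

We turn to Wirth's question. Call a critical peak with depths $(m,n)$ *level anti-closed* if $t_1\to_{\max\{m,n\}}t_0$. This is the one-step diagram of his §12. His more liberal Definition 8.3 is already met by his Example 12.2.

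**Example 5.2** Let $m<n$, and take the rules
$$\begin{array}{llll}
(1)&\mathsf a\to\mathsf c\ [n]&(5)&\mathsf f(\mathsf g(\mathsf e))\to\mathsf f(\mathsf a+\mathsf c)\ [n]\\
(2)&\mathsf e\to\mathsf d\ [m]&(6)&\mathsf f(\mathsf a+\mathsf c)\to\mathsf f(\mathsf c+\mathsf a)\ [n]\\
(3)&\mathsf f(\mathsf a+\mathsf a)\to\mathsf f(\mathsf g(\mathsf e))\ [m]\quad&(7)&\mathsf c+X\to\mathsf g(\mathsf d)\Leftarrow\mathsf f(X+X)=\mathsf f(\mathsf g(\mathsf d))\\
(4)&\mathsf g(\mathsf e)\to\mathsf c+\mathsf a\ [n]&(8)&X+\mathsf c\to\mathsf g(\mathsf d)\Leftarrow\mathsf f(X+X)=\mathsf f(\mathsf g(\mathsf d))
\end{array}$$

> Level anti-closed. Linear. Normal. Terminating. *Not confluent.*

For termination, interpret $\mathsf c,\mathsf d,\mathsf z_1$ by $0$, the other $\mathsf z_i$ by $1$, $\mathsf a$ by $2$, and $\mathsf e$ by $6$. Interpret $\mathsf f$ and $\mathsf g$ by the identity, and $+$ by $(x,y)\mapsto2x+y+1$. This interpretation in $\mathbb N$ is strictly monotone, and every rule decreases it.

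We have $\mathsf f(\mathsf a+\mathsf a)\to_m\mathsf f(\mathsf g(\mathsf e))\to_m\mathsf f(\mathsf g(\mathsf d))$, and $\mathsf f(\mathsf a+\mathsf a)$ admits no shallower step. So the instances of (7) and (8) with $X=\mathsf a$ have depth $m+1$. There are seven critical peaks, all non-overlays.

| overlap | $t_0$ | $t_1$ | depths | $t_1\to t_0$ by | at depth |
|---|---|---|---|---|---|
| (1) into (3) | $\mathsf f(\mathsf c+\mathsf a)$ | $\mathsf f(\mathsf g(\mathsf e))$ | $(n,m)$ | (4) | $n$ |
| (1) into (3) | $\mathsf f(\mathsf a+\mathsf c)$ | $\mathsf f(\mathsf g(\mathsf e))$ | $(n,m)$ | (5) | $n$ |
| (4) into (5) | $\mathsf f(\mathsf c+\mathsf a)$ | $\mathsf f(\mathsf a+\mathsf c)$ | $(n,n)$ | (6) | $n$ |
| (1) into (6) | $\mathsf f(\mathsf c+\mathsf c)$ | $\mathsf f(\mathsf c+\mathsf a)$ | $(n,n)$ | (1) | $n$ |
| (8) into (6) | $\mathsf f(\mathsf g(\mathsf d))$ | $\mathsf f(\mathsf c+\mathsf a)$ | $(m+1,n)$ | (7) | $m+1$ |
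| (2) into (4) | $\mathsf g(\mathsf d)$ | $\mathsf c+\mathsf a$ | $(m,n)$ | (7) | $m+1$ |
| (2) into (5) | $\mathsf f(\mathsf g(\mathsf d))$ | $\mathsf f(\mathsf a+\mathsf c)$ | $(m,n)$ | (8) | $m+1$ |

A step from $\mathsf c+\mathsf c$ would require a shallower reduction from $\mathsf f(\mathsf c+\mathsf c)$ to $\mathsf f(\mathsf g(\mathsf d))$. That reduction would have to begin with a step from $\mathsf c+\mathsf c$. Hence $\mathsf c+\mathsf c$ is irreducible, and $\mathsf f(\mathsf a+\mathsf a)$ has the normal forms $\mathsf f(\mathsf c+\mathsf c)$ and $\mathsf f(\mathsf g(\mathsf d))$.

For $n\ge m+2$, each peak with depths at most $(i,j)$, where $|i-j|\le1$, satisfies $t_1\to_i t_0$. So the system passes all tests of Wirth's Theorem 15.1(IIa) for equal and adjacent depths.

## 6 Criteria for Confluence

None of the following theorems assumes termination.

**Theorem 6.1 (Criterion for Level Confluence)** *Let a left-linear normal system satisfy $W^+$. Then for each $n\ge1$, the relation $\to_n$ is confluent and commutes with $\to_{n-1}$. In particular, the system is confluent.*

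Commutation can fail for any two depths that are further apart.

**Example 6.2** (continuing Example 1.1) Let $n\ge m+2$, and take
$$\mathsf{or}(X,\mathsf{true})\to\mathsf{true}\ [m],\qquad\mathsf{or}(X,Y)\to X\Leftarrow X=\mathsf{true},\qquad \mathsf a\to\mathsf{true}\ [n-1].$$
An overlay $(\mathsf{true},s)$ with depths $(m,j)$ is closed by $(0,0,j-1)$, and its mirror image by $(0,j-1,0)$. So the system satisfies $W^+$. But $\mathsf{true}\leftarrow_m\mathsf{or}(\mathsf a,\mathsf{true})\to_n\mathsf a$, and $\mathsf a$ admits no step of $\to_m$. Hence $\to_m$ and $\to_n$ do not commute, and no criterion for shallow confluence applies.

**Theorem 6.3 (The Tests That Are Needed)** *Let $I$ be a set of pairs $(i,j)$ with $1\le i\le j$. The following are equivalent.*

1. *Every left-linear normal system that passes $T_{\mathrm N}$ and $T(i,j)$ for all $(i,j)\in I$ is confluent.*
2. *The same holds for finite linear normal systems without non-overlays.*
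3. *$I$ contains $(i,i)$ and $(i,i+1)$ for every $i\ge1$.*

**Theorem 6.4 (Optimality of $W^+$)** *A scheme $S\ge W$ is sound if and only if $S\le W^+$ on all types $(\mathrm N,m,n)$ and on all types $(\mathrm O,m,n)$ with $m\le n$.*

The remaining types are redundant, because their peaks are mirror images of peaks that are already tested.

The main tool for Theorem 6.1 is a substitute for closure under reduction. For a set $X$ of tuples of terms, we write $\bar s\approx_iX$ if $\bar s\approx_i\bar t$ for some $\bar t\in X$.

**Definition 6.5 (Recurrent Set, Constraint)** A set $X$ of $r$-tuples of terms is *$h$-recurrent* if, for each $i$ with $1\le i\le h$,
$$\bar s\in X\ \text{ and }\ \bar s\to_i^*\bar t\qquad\text{imply}\qquad\bar t\approx_{i-1}X .$$
A *constraint* has the form $(x_1,\dots,x_r)\in X$, with variables $x_1,\dots,x_r$ that need not be distinct. A substitution $\rho$ *satisfies* it if $(x_1\rho,\dots,x_r\rho)\in X$. It satisfies it *up to* $\approx_h$ if $(x_1\rho,\dots,x_r\rho)\approx_hX$.

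**Lemma 6.6 (Synchronization)** *Assume that $\to_i$ is confluent for all $i\le h$. Suppose that $\rho$ satisfies finitely many constraints up to $\approx_h$, and that their sets are $h$-recurrent. Then some $\tau$ with $\rho\to_h^*\tau$ satisfies them all.*

**Proof of Lemma 6.6** We use induction on $h$. The case $h=0$ is trivial. For $h>0$, choose for each constraint a tuple in its set that is $\approx_h$-equivalent to $(x_1\rho,\dots,x_r\rho)$. For each variable $x$, finitely many entries of the chosen tuples stand for $x$, and all are $\approx_h$-equivalent to $x\rho$. By confluence, they and $x\rho$ have a common $\to_h$-reduct $x\rho_1$.

Each chosen tuple now reduces by $\to_h^*$ to the corresponding $(x_1\rho_1,\dots,x_r\rho_1)$. By recurrence, $\rho_1$ satisfies all constraints up to $\approx_{h-1}$. Apply the induction hypothesis to $\rho_1$. **Q.e.d. (Lemma 6.6)**

In particular, if $s\approx_hX$ for each of finitely many $h$-recurrent sets $X$ of terms, then $s$ has a $\to_h$-reduct in their intersection.

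## A The Proofs

### A.1 The Induction

Fix a left-linear normal system satisfying $W^+$. For every $n\ge1$, the following hold.

- **(H1)** If $(t_0,t_1)$ is a non-overlay with second depth $\le n$, or an overlay with first depth $<n$ and second depth $\le n$, then $t_0\rightrightarrows_n\circ\approx_{n-1}t_1$.
- **(H2)** If $(t_0,t_1)$ is an overlay with both depths $\le n$, then $t_0\rightrightarrows_n\circ\approx_{n-1}\circ\leftarrow_n^*t_1$.

Both are read off from the table for $W^+$. In (H1), an overlay with both depths $<n$ even satisfies $t_0\approx_{n-1}t_1$. Both conclusions also hold when $t_0=t_1$, so trivial overlaps need no separate treatment.

For a term $t$, a variable-free context $D$ with $r$ holes, and an irreducible term $v$, put
$$\mathrm{Pre}_n(t):=\{s\mid s\rightrightarrows_n\circ\approx_{n-1}t\},\qquad \mathrm{Sol}(D,k,v):=\{(s_1,\dots,s_r)\mid D[s_1,\dots,s_r]\to_k^*v\}.$$
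A *goal* is a triple $(w,k,v)$ with $w$ a term and $v$ irreducible. A substitution $\tau$ *solves* it if $w\tau\to_k^*v$. Write $w=D[x_1,\dots,x_r]$, listing all variable occurrences. Then the goal is the constraint $(x_1,\dots,x_r)\in\mathrm{Sol}(D,k,v)$.

We prove three statements simultaneously by induction on $n$.

- **($A_n$)** $\to_n$ is confluent.
- **($B_n$)** If $n\ge1$, every $\mathrm{Pre}_n(t)$ is $(n-1)$-recurrent.
- **($C_n$)** Every $\mathrm{Sol}(D,k,v)$ with $k\le n$ is $n$-recurrent.

They are trivial for $n=0$. Fix $n\ge1$, assume them for all smaller indices, and **write $\approx$ for $\approx_{n-1}$**. Lemma 6.6 is then available for every $h<n$.

### A.2 Further Lemmas

**Definition A.1 (Safe)** Let $k<n$ and let $v$ be irreducible. A term $s$ is *$(k,v)$-safe* if, whenever $s\rightrightarrows_nt$ at $P$, there are terms $t_p\approx t/p$ such that
$$t[p\leftarrow t_p\mid p\in P]\to_k^*v .$$

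**Lemma A.2 (Repair)** *Let $\rho$ be a substitution, and consider finitely many goals $(w,k,v)$ with $k<n$. Suppose that for each goal there is a $\theta$ such that $w\theta$ is $(k,v)$-safe and $\theta\rightrightarrows_n\circ\approx\rho$. Then some $\tau$ with $\rho\to_{n-1}^*\tau$ solves all the goals.*

**Proof of Lemma A.2** For a given goal, let $\theta\rightrightarrows_n\rho'\approx\rho$. The step $w\theta\rightrightarrows_nw\rho'$ takes place at or below variable positions of $w$. By safety, $\rho'$ satisfies the goal up to $\approx$, and hence so does $\rho$. Apply ($C_{n-1}$) and Lemma 6.6. **Q.e.d. (Lemma A.2)**

For $0\le j<n$, consider the following statement.

> **Safe($j$):** Let $j\le k<n$, let $v$ be irreducible, and let $X$ be a $j$-recurrent set of $(k,v)$-safe terms. Then every $s\approx_jX$ is $(k,v)$-safe.

Safe($0$) is trivial. For irreducible $v$, the set $\{v\}$ is $j$-recurrent and $v$ is $(j,v)$-safe. So Safe($j$) has two consequences, the second by applying Lemma A.2 to the conditions of the rule.

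- **(S1)** If $s\to_j^*v$ with $v$ irreducible, then $s$ is $(j,v)$-safe.
- **(S2)** If the instance of a rule under $\sigma$ has depth $\le j+1$ and $\sigma\rightrightarrows_n\sigma'$, then its instance under some $\tau$ with $\sigma'\to^*_{n-1}\tau$ has depth $\le j+1$.

**Lemma A.3 (Parallel Peaks)** *Let $1\le j\le n$ and assume* Safe($j-1$). *Let $E$ be $\approx$ if $j<n$, and $(\approx\cup\leftarrow_n)^*$ if $j=n$. Then*
$$u\leftleftarrows_js\rightrightarrows_nt\qquad\text{implies}\qquad u\approx_{j-1}\circ\rightrightarrows_n\circ\,E\ t .$$

**Proof of Lemma A.3** The relation $E$ is transitive, is closed under contexts, and contains $\approx$ and $\leftarrow_j$. Let the step to $t$ be at $P$ and the step to $u$ at $Q$. We use induction on the number $\lambda$ of positions of $s$ that lie at or below a position of $P$ and also at or below a position of $Q$.

The subterms at the minimal positions of $P\cup Q$ can be treated separately, and none has a larger $\lambda$. So we may assume $\varepsilon\in P\cup Q$.

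*Case $\varepsilon\in P\cap Q$.* Apply (H1) to $(u,t)$ if $j<n$, and (H2) if $j=n$.

*Case $\varepsilon\in P\setminus Q$.* Here $s=l\sigma$ and $t=r\sigma$ for a rule instance of depth $\le n$.

Suppose that some $q\in Q$ is a non-variable position of $l$. Put $s':=s[q\leftarrow u/q]$. By (H1), $s'\rightrightarrows_nt'\approx t$ for some $t'$. Also $s'\rightrightarrows_ju$ at $Q\setminus\{q\}$. The measure of this new peak is at most the total size of the terms $s/q'$ with $q'\in Q\setminus\{q\}$, which is less than $\lambda$. The induction hypothesis gives the claim.

Otherwise, by left-linearity, $u=l\sigma'$ with $\sigma\rightrightarrows_j\sigma'$. If $j<n$, put $\tau:=\sigma'$. The conditions remain fulfilled w.r.t. $\to_{n-1}$ by ($A_{n-1}$) and normality. If $j=n$, take $\tau$ from (S2). In both cases,
$$u\approx_{j-1}l\tau\to_nr\tau\leftarrow_j^*t .$$

*Case $\varepsilon\in Q\setminus P$.* Here $s=l\sigma$ and $u=r\sigma$ for a rule instance of depth $\le j$.

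Suppose that some $p\in P$ is a non-variable position of $l$. Put $s':=s[p\leftarrow t/p]$. By (H1) for $j$, we get $s'\rightrightarrows_ju'\approx_{j-1}u$ for some $u'$. Also $s'\rightrightarrows_nt$ at $P\setminus\{p\}$. The measure decreases as before, and the induction hypothesis gives the claim.

Otherwise $t=l\sigma'$ with $\sigma\rightrightarrows_n\sigma'$. Take $\tau$ from (S2) for $j-1$. Then
$$u\rightrightarrows_nr\sigma'\approx r\tau\leftarrow_jl\tau\approx t .$$
**Q.e.d. (Lemma A.3)**

**Lemma A.4 (Safety)** Safe($j$) *holds for all $j<n$.*

**Proof of Lemma A.4** Let $1\le j<n$ and assume Safe($j-1$), so that Lemma A.3 holds for $j$. Fix $k$ with $j\le k<n$ and an irreducible $v$. Unless stated otherwise, "safe" means $(k,v)$-safe.

**Claim:** If all terms $\approx_{j-1}$-equivalent to $u$ are safe, then every $s\in\mathrm{Pre}_j(u)$ is safe.

*Proof of Claim.* Let $s\rightrightarrows_nt$ at $P$. We find the terms $t_p$ by induction on $|P|$, for all $s\in\mathrm{Pre}_j(u)$ at once. Let $s\rightrightarrows_ju'$ at $Q$, with $u'\approx_{j-1}u$. At $q\in Q$, this step uses a rule $l_q\to r_q\Leftarrow C_q$ and a substitution $\sigma_q$.

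*The critical peak case:* some $p\in P$ equals $qp'$, where $q\in Q$ and $p'\neq\varepsilon$ is a non-variable position of $l_q$.

Put $s':=s[p\leftarrow t/p]$. By (H1) for $j$,
$$s'/q\rightrightarrows_j\circ\approx_{j-1}u'/q .$$
The other redexes at $Q$ are untouched, so $s'\in\mathrm{Pre}_j(u)$. Moreover $s'\rightrightarrows_nt$ at $P\setminus\{p\}$. Use the induction hypothesis, and put $t_p:=t/p$.

*The remaining case.* Take distinct fresh variables $x_p$ for $p\in P$, and put
$$w_0:=s[p\leftarrow x_p\mid p\in P],\qquad\theta:=\{x_p\mapsto s/p\},\qquad\rho:=\{x_p\mapsto t/p\}.$$
Then $s=w_0\theta$, $\ t=w_0\rho$ and $\theta\rightrightarrows_n\rho$.

Let $Q'$ consist of those $q\in Q$ that are not at or below a position of $P$. For $q\in Q'$, every position of $P$ below $q$ lies at or below a variable position of $l_q$. As $l_q$ is linear, $w_0/q=l_q\eta_q$ for some $\eta_q$ such that $\eta_q\theta$ agrees with $\sigma_q$ on all variables of the rule. Put
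$$w_1:=w_0[q\leftarrow r_q\eta_q\mid q\in Q'].$$

Let $\theta'$ map $x_p$ to the result of performing, in $s/p$, the steps of $Q$ at or below $p$. There are no such steps if $p$ lies below a position of $Q'$. Hence
$$u'=w_1\theta'\qquad\text{and}\qquad\theta'\leftleftarrows_j\theta\rightrightarrows_n\rho .$$
Since $j<n$, Lemma A.3 applied to each $x_p$ gives a $\theta''$ with
$$\theta'\approx_{j-1}\theta''\rightrightarrows_n\circ\approx\rho .$$

We now apply Lemma A.2 to $\rho$ and the following goals.

- The goal $(w_1,k,v)$, with the substitution $\theta''$. The term $w_1\theta''$ is safe because $w_1\theta''\approx_{j-1}u$.
- The goals $(c\eta_q,\,j-1,\,v_c)$ for $q\in Q'$ and $c=v_c$ in $C_q$, with the substitution $\theta$. The term $c\eta_q\theta=c\sigma_q$ is $(j-1,v_c)$-safe by (S1) for $j-1$.

We obtain a common solution $\tau$ with $\rho\to_{n-1}^*\tau$. The goals of the second kind say that each $C_q\eta_q\tau$ is fulfilled w.r.t. $\to_{j-1}$. Therefore
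$$w_0\tau\rightrightarrows_jw_1\tau\to_k^*v .$$
Variables are irreducible, so $\tau$ fixes every variable other than the $x_p$. As $j\le k$, the terms $t_p:=x_p\tau$ are as required. *Q.e.d. (Claim)*

Now let $X$ be a $j$-recurrent set of safe terms, and let $s\approx_jX$. By ($A_j$), the term $s$ has a common $\to_j$-reduct $z$ with an element of $X$. By recurrence, $z\approx_{j-1}X$. By Safe($j-1$), the whole $\approx_{j-1}$-class of $z$ is safe.

This property passes backwards along $s\to_j^*z$. Indeed, let $y\to_ju$, where the $\approx_{j-1}$-class of $u$ is safe. The set $\mathrm{Pre}_j(u)$ contains $y$. It consists of safe terms by the Claim, and it is $(j-1)$-recurrent by ($B_j$). So the $\approx_{j-1}$-class of $y$ is safe by Safe($j-1$). In particular, $s$ is safe. **Q.e.d. (Lemma A.4)**

### A.3 The Theorems

**Proof of Theorem 6.1** By Lemma A.4, Lemma A.3 holds for all $j\le n$. We complete the induction step.

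*Proof of ($B_n$).* Put $X:=\mathrm{Pre}_n(t)$. We show by induction on $j<n$ that $X$ is $j$-recurrent. Let $j\ge1$ and let $X$ be $(j-1)$-recurrent. It suffices to show that $y\approx_{j-1}X$ and $y\to_jz$ imply $z\approx_{j-1}X$.

The set $\mathrm{Pre}_j(z)$ contains $y$ and is $(j-1)$-recurrent by ($B_j$). Lemma 6.6 gives some $y'\in\mathrm{Pre}_j(z)\cap X$. Thus
$$z\approx_{j-1}\circ\leftleftarrows_jy'\rightrightarrows_n\circ\approx t .$$
By Lemma A.3, $z\approx_{j-1}\circ\rightrightarrows_n\circ\approx t$. This says that $z\approx_{j-1}X$.

*Proof of ($A_n$) and of commutation.* Let $\Rightarrow$ be the relation $\approx\circ\rightrightarrows_n\circ\approx$. It contains $\approx$ and $\to_n$.

Suppose $u\Leftarrow s\Rightarrow t$. Then $s\approx\mathrm{Pre}_n(u)$ and $s\approx\mathrm{Pre}_n(t)$. By ($B_n$) and Lemma 6.6, these two sets have a common element. Lemma A.3 for $j=n$, applied to the resulting parallel peak, gives $u\Rightarrow\circ\Leftarrow^*t$. By Huet's lemma, $\Rightarrow$ is confluent.

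Next, if $s\Rightarrow t$, then ($B_n$) and Lemma 6.6 give a $\to_{n-1}$-reduct of $s$ in $\mathrm{Pre}_n(t)$. So $s\to_n^*\circ\approx t$. Induction on the number of steps now yields
$$s\approx\circ\Rightarrow^*t\qquad\text{implies}\qquad s\to_n^*\circ\approx t .\tag{$\dagger$}$$

By ($A_{n-1}$), $\approx$-equivalent terms are joinable by $\to_{n-1}$. If $u\leftarrow_n^*s\to_n^*t$, then confluence of $\Rightarrow$ and $(\dagger)$ give $u\to_n^*\circ\approx\circ\leftarrow_n^*t$. This proves ($A_n$). If $u\leftarrow_{n-1}^*s\to_n^*t$, then $(\dagger)$ gives $u\to_n^*\circ\approx t$, and hence $u\to_n^*\circ\leftarrow_{n-1}^*t$. This is the commutation.

*Proof of ($C_n$).* Put $X:=\mathrm{Sol}(D,k,v)$. If $k=n$, then $X$ is closed under $\to_n$ by ($A_n$), so it is $n$-recurrent.

Let $k<n$. Then $X$ is $(n-1)$-recurrent by ($C_{n-1}$). It suffices to show that $\bar s\approx X$ and $\bar s\rightrightarrows_n\bar t$ imply $\bar t\approx X$. Take distinct variables $x_1,\dots,x_r$ and the constraints
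$$(x_1,\dots,x_r)\in X,\qquad x_i\in\mathrm{Pre}_n(t_i)\quad(1\le i\le r).$$
The tuple $\bar s$ satisfies them up to $\approx$. By ($B_n$) and Lemma 6.6, there is some $\bar s'\in X$ with $\bar s'\rightrightarrows_n\circ\approx\bar t$. By (S1), $D[\bar s']$ is $(k,v)$-safe. Lemma A.2 gives $\bar t\approx X$. **Q.e.d. (Theorem 6.1)**

**Remark A.5** Wirth's Theorem 15.1(I) assumes only *0-quasi-normality*: whenever $\sigma$ fulfills the conditions of a rule, each of its equations is ground or has a side that is irreducible under $\sigma$. Theorem 6.1 holds under this assumption too. Normality was used only to pass from a fulfilling substitution $\sigma$ to a reduct $\tau$ of $\sigma$. A ground equation is unaffected by this. For an equation $c=c'$ with $c'\sigma$ irreducible, we have $c'\tau=c'\sigma$, so $c'\sigma$ can serve as the target $v$ of the goal.

**Proof of Theorem 6.3** Statement 1 trivially implies statement 2.

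Assume that statement 3 fails. If $(n,n)\notin I$, take Example 4.1 with $m=n$. Its peaks are subject only to tests with $i\ge n$, and it passes all of these other than $T(n,n)$. If $(m,m+1)\notin I$, take Example 4.2 with $n=m+1$. It passes every test other than $T(m,m+1)$. Both systems are finite, linear, normal and non-confluent, and have no non-overlays. So statement 2 fails.

Assume statement 3, and let a left-linear normal system pass the tests. An overlay with depths $(m,n)$ is closed as $W^+$ requires, by $T(m,m)$ if $m\ge n$ and by $T(n-1,n)$ if $m<n$. The non-overlays are covered by $T_{\mathrm N}$. Theorem 6.1 gives statement 1. **Q.e.d. (Theorem 6.3)**

**Proof of Theorem 6.4** Let $S\le W^+$ on the stated types, and let a left-linear normal system satisfy $S$. Consider an overlay $(t_0,t_1)$ with depths $m>n$. Its mirror image is closed by $(m,m-1,m-1)$. Hence $t_0\to_{m-1}^*\circ\leftarrow_m^*t_1$, as $W^+$ requires. So the system satisfies $W^+$, and it is confluent by Theorem 6.1.

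Conversely, let $S\ge W$, and suppose that the triple $(\alpha,\beta,\gamma)$ of $S$ exceeds that of $W^+$ in some component, for one of the stated types. The following table covers all cases.

| type | excess | non-confluent system |
|---|---|---|
| $(\mathrm O,m,n)$, $m\le n$ | $\alpha\ge n+1$ | Example 4.1 |
| $(\mathrm O,m,n)$, $m\le n$ | $\beta\ge n$ | Example 4.3(a) |
| $(\mathrm O,m,n)$, $m<n$ | $\gamma\ge n$ | Example 4.2 |
| $(\mathrm O,n,n)$ | $\gamma\ge n+1$ | Example 4.3(b) |
| $(\mathrm N,m,n)$ | $\alpha\ge n+1$ | Example 5.1(a) |
| $(\mathrm N,m,n)$ | $\beta\ge n$ | Example 5.1(b) |
| $(\mathrm N,m,n)$ | $\gamma\ge n$ | Example 5.1(c) |

By the closings given in the examples, each critical peak is either closed as $W$ requires, or has the exceptional type and is closed by $(\alpha,\beta,\gamma)$. So the system satisfies $S$. It is left-linear and normal, and therefore $S$ is not sound. **Q.e.d. (Theorem 6.4)**
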